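# Sharp Exponents for Differentially Private Least Squares Estimation of Hawkes Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Zuo, Liu, Zhao and Zha (2022) fit a Hawkes process to $n$ bin counts by privately minimizing a least squares objective over a Frobenius ball or a nuclear-norm ball. Their utility bounds do not decrease with $n$. We determine how far these bounds can be improved. Under their assumption, no private algorithm has vanishing excess loss. If every lag window contains a bounded number of events, the optimal excess loss is $(\epsilon n)^{-3/2+o(1)}$ over the Frobenius ball and $(\epsilon n)^{-4/3+o(1)}$ over the nuclear-norm ball. This holds for a constant number of variates and any number of lags between $\log_2(\epsilon n)$ and $(\epsilon n)^{o(1)}$. The low rank formulation is therefore polynomially harder than the bounded one. A single pure differentially private algorithm attains both rates, while gradient perturbation cannot go below $(\epsilon n)^{-1}$.

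## 1 Introduction

A Hawkes process can be estimated by counting its events in $n$ bins and regressing each bin on the preceding $p$ bins (Kirchner, 2017). Zuo et al. (2022) use this representation to define privacy for event streams: two count sequences are neighbors if they differ by one event. They analyze noisy projected gradient descent for bounded parameters and noisy conditional gradient for low rank parameters. For $d$ variates, their excess loss bounds scale as $d\sqrt p/\epsilon$ and $(dp)^{1/3}/\epsilon^{2/3}$, up to logarithms. Neither improves with a longer record.

The theory of private convex optimization suggests that the right rate is $(\epsilon n)^{-1}$, since the design can be arbitrarily ill-conditioned (Bassily et al., 2014). This is not the case. The objective of Zuo et al. is the squared residual of the *normal equations*, so the Gram matrix enters it twice. Directions of low curvature then also carry a small residual, which damps the noise. How much this helps depends on the shape of the constraint set.

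Our contributions are as follows:

1. Under the assumption of Zuo et al., constant excess loss is unavoidable.
2. With boundedly many events per lag window, we prove upper bounds with exponent $3/2$ for the Frobenius ball and $4/3$ for the nuclear-norm ball, with no conditioning assumption.
3. We construct count sequences showing that both exponents are optimal, even under approximate privacy. The construction needs only logarithmically many lags, and this order is necessary.
4. We show that recalibrating the noise in the two gradient methods cannot raise their exponent above $1$.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 gives the algorithm, Section 5 the lower bounds, and Section 6 a discussion. Proofs are in the appendix.

**Notations:** We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ for the Frobenius, nuclear and operator norms, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, and $\|\cdot\|$ for the Euclidean norm. The symbol $\oplus$ denotes a block diagonal sum. Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ in our theorems and proofs depend only on the radius $r$ of the constraint set.

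## 2 Background

$\diamond$ **Private Hawkes estimation.** The closest work is Zuo et al. (2022), whose objective, constraints and privacy definition we keep. Ghassemi et al. (2022) estimate the two parameters of a univariate exponential Hawkes process under a cluster-level form of random differential privacy. Neither work gives lower bounds for the problem studied here.

$\diamond$ **Private convex optimization.** For empirical risk minimization, the optimal exponent of $1/(\epsilon n)$ is $1$ for convex losses and $2$ for strongly convex losses (Bassily et al., 2014). Talwar et al. (2014) study how the constraint set affects the dependence on dimension. Asi et al. (2021) obtain intermediate exponents under growth conditions, and Marchis and Loh (2025) accelerate private conditional gradient when the gradient is bounded away from zero. Neither condition holds uniformly in our problem.

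$\diamond$ **Sufficient statistics perturbation.** Adding noise to the moment matrices is a standard method for private regression (Vu and Slavković, 2009). For squared prediction error it gives exponent $1$ in general and $2$ for well-conditioned designs (Wang, 2018). Our algorithm is an instance of this method. What is new is its analysis for the present objective, together with the matching lower bounds.

## 3 Excess Loss of Private Estimators

Let $X=(X_1,\dots,X_n)$ with $X_t\in\mathbb N_0^d$. Put $m=n-p$, $D=dp+1$ and $z_t=(X_{t-1};\dots;X_{t-p};1)\in\mathbb R^D$. Let $Z$ and $Y$ have columns $z_t$ and $X_t$ for $t=p+1,\dots,n$. The objective is
$$\mathcal L(U;X)=\tfrac12\|UG-C\|_F^2,\qquad G=\frac{ZZ^\top}{m},\quad C=\frac{YZ^\top}{m}.$$
Here $U\in\mathbb R^{d\times D}$ represents the discretized kernel and base intensity, multiplied by the bin size. It is constrained to a set $\mathcal S$, which is one of
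$$\mathcal B_F=\{\|U\|_F\le r\},\qquad \mathcal B_*=\{\|U\|_*\le r\}.$$

**Definition 1 (Differential Privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if $\mathbb P[\mathcal A(X)\in S]\le e^\epsilon\,\mathbb P[\mathcal A(X')\in S]+\delta$ for all measurable $S$ and all $X,X'$ with $\|X-X'\|_1\le1$.

**Definition 2 (Excess Loss).** For $U\in\mathcal S$, let $\mathcal E(U;X)=\mathcal L(U;X)-\min_{\mathcal S}\mathcal L(\cdot\,;X)$.

Throughout, $0<\epsilon\le1$ and algorithms return points of $\mathcal S$. Zuo et al. work under the following condition.

**Assumption 1.** $\|G\|_F^2\le R$ and $\|C\|_F^2\le R$.

**Theorem 1 (No Decay under Assumption 1).** *For every $r>0$ there is $c>0$ with the following property. Let $d,p\ge1$, $m\ge\max\{p+2,1/c\}$ and $\delta\le c\epsilon$. For either constraint set, every $(\epsilon,\delta)$-private algorithm has expected excess loss at least $c$ on some sequence that satisfies Assumption 1 with $R=3$.*

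Returning $U=0$ has excess loss at most $R/2$, so it is minimax optimal up to a constant. The reason is that Assumption 1 permits huge counts at the ends of the record. We exclude them as follows.

**Assumption 2 (Bounded Windows).** Any $p+1$ consecutive bins contain at most $K$ events in total, where $K\ge1$ is an integer.

Let $\mathcal X_K$ be the set of such sequences. They satisfy Assumption 1 with $R=(K^2+1)^2$. We remark that for a fixed stationary subcritical Hawkes process with compactly supported kernels, counts in bounded intervals have an exponential moment (Hansen et al., 2015). If the lag window has bounded duration, Assumption 2 therefore holds with high probability for $K$ of order $\log n$.

## 4 Differentially Private Estimation from Noisy Moments

### 4.1 An Estimation Procedure

**Algorithm 1.** *Input:* $X$, $\epsilon$, $K$, $\mathcal S$.

1. Set $x_t=(X_t;z_t)$ and $a_t=\min\{1,(K+1)/\|x_t\|_1\}$.
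2. Compute $\frac1m\sum_t a_tz_tz_t^\top$ and $\frac1m\sum_ta_tX_tz_t^\top$.
3. Add independent Laplace noise of scale $12Kp/(\epsilon m)$ to every entry, obtaining $\tilde G$ and $\tilde C$.
4. *Output* $\hat U\in\arg\min_{U\in\mathcal S}\|U\tilde G-\tilde C\|_F^2$.

The last step is a convex program. On $\mathcal X_K$, every weight $a_t$ equals one.

**Theorem 2 (Privacy Guarantee).** *Algorithm 1 is $(\epsilon,0)$-private on all count sequences.*

The utility guarantees are stated in terms of the noise level
$$\omega=\frac{Kdp^2}{\epsilon m}.$$

### 4.2 Bounded Parameters

**Theorem 3 (Utility Guarantee).** *If $\mathcal S=\mathcal B_F$ and $X\in\mathcal X_K$, then*
$$\mathbb E\,\mathcal E(\hat U;X)\lesssim K\omega^{3/2}+\omega^2.$$

The noise has a first-order effect only through the residual at the optimum. A large residual forces a large gradient, and a large gradient holds the solution in place against the curved boundary of the ball.

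### 4.3 Low Rank Parameters

**Theorem 4 (Utility Guarantee).** *If $\mathcal S=\mathcal B_*$ and $X\in\mathcal X_K$, then*
$$\mathbb E\,\mathcal E(\hat U;X)\lesssim (K\omega)^{4/3}+\omega^2.$$

The nuclear-norm ball has flat faces, so the previous argument fails. We show instead that the loss itself is curved along the face selected by its gradient.

### 4.4 Few Lags

**Theorem 5 (Utility Guarantee).** *For either constraint set and $X\in\mathcal X_K$,*
$$\mathbb E\,\mathcal E(\hat U;X)\lesssim dD(K+1)^{2D}\omega^2.$$

For fixed $d,K$ and $p=o(\log(\epsilon m))$, this bound is $(\epsilon m)^{-2+o(1)}$.

## 5 Lower Bounds

Let $\mathfrak M(\mathcal S)$ be the infimum, over $(\epsilon,\delta)$-private algorithms, of $\sup_{X\in\mathcal X_K}\mathbb E\,\mathcal E(\mathcal A(X);X)$. The following is our main result.

**Theorem 6 (Lower Bounds).** *For every $r>0$ there is $c>0$ with the following property. If $d\ge12$, $K\ge\lceil18/r\rceil+4$, $0\le\delta\le c\epsilon$ and $\log_2(\epsilon m)\le p\le c(\epsilon m)^{1/3}$, then*
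$$\mathfrak M(\mathcal B_F)\ge\frac{c}{p^{1/2}(\epsilon m)^{3/2}},\qquad \mathfrak M(\mathcal B_*)\ge\frac{c}{p^{2/3}(\epsilon m)^{4/3}}.$$

Combining this with Theorems 3 and 4 identifies the exponents.

**Corollary 7 (Optimal Exponents).** *Fix $r$ and let $\epsilon m\to\infty$ under the conditions of Theorem 6, with $dpK=(\epsilon m)^{o(1)}$. Then*
$$\mathfrak M(\mathcal B_F)=(\epsilon m)^{-3/2+o(1)},\qquad \mathfrak M(\mathcal B_*)=(\epsilon m)^{-4/3+o(1)}.$$
*If $dpK$ is polylogarithmic in $\epsilon m$, the bounds match up to polylogarithmic factors.*

The hard sequences repeat a short trigger-and-response pattern whose Gram matrix has one exponentially small eigenvalue $g$. A third variate has correlation roughly $\sqrt g$ with the corresponding direction. Two copies of this structure compete for the norm budget, and $O(1/\epsilon)$ events decide which copy should receive more of it.

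Gradient perturbation cannot attain either rate.

**Theorem 8 (Limit of Gradient Perturbation).** *For every $r>0$ there is $c>0$ with the following property. Let $d\ge12$, $K\ge2$ and $p\le c\sqrt{\epsilon m}$. Suppose an algorithm accesses $X$ only through $J$ adaptively chosen gradients of $\mathcal L$, each perturbed by independent Gaussian noise with variance at least $J/(\epsilon m)^2$ per entry. Then, for either constraint set, its expected excess loss is at least $c/(\epsilon m)$ on some $X\in\mathcal X_K$.*

This covers both algorithms of Zuo et al., with any step sizes, even if their noise is recalibrated to a gradient sensitivity of $1/m$.

## 6 Conclusion and Discussion

The absence of $n$ from the bounds of Zuo et al. is forced by their assumption. Under bounded windows, their two problems have different optimal exponents, $3/2$ and $4/3$. For fixed $d$ and $K$ as in Theorem 6, these exponents take over when the number of lags reaches order $\log(\epsilon n)$.

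Like the original guarantees, our results concern worst-case empirical excess loss. The hard sequences are not typical paths of a well-specified Hawkes model. We have not determined the optimal polynomial dependence on $d$, $p$ and $K$, nor the rates for fewer than twelve variates.

## A Proof of Theorem 1

We use the standard two-point argument.

**Lemma 1.** *Suppose $\|X^1-X^2\|_1\le48/\epsilon$ and $\mathcal E(U;X^1)+\mathcal E(U;X^2)\ge\kappa$ for all $U\in\mathcal S$. If $\delta\le e^{-48}\epsilon/192$, every $(\epsilon,\delta)$-private algorithm has expected excess loss $\gtrsim\kappa$ on $X^1$ or $X^2$.*

*Proof.* Let $P_i$ be the output law on $X^i$, and let $S=\{U:\mathcal E(U;X^1)<\kappa/2\}$. If $P_1(S)\le1/2$, we are done. Otherwise, group privacy gives $P_1(S)\le e^{48}(P_2(S)+48\delta/\epsilon)$, so $P_2(S)\ge e^{-48}/4$. On $S$ we have $\mathcal E(U;X^2)>\kappa/2$. ∎

Use only the first variate. For $i\in\{0,1\}$, set
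$$X_1=\lceil\sqrt m\rceil,\qquad X_{n-p}=i,\qquad X_n=m,$$
and leave all other bins empty. The two sequences are neighbors.

Let $e_0,e_p\in\mathbb R^D$ be the coordinates of the intercept and of lag $p$ of this variate. The count $X_1$ occurs only in $z_{p+1}$. The count $X_n$ does not occur in $Z$, and $z_n=e_0+ie_p$. Up to Frobenius error $O(m^{-1/2})$, therefore, $G=e_0e_0^\top+e_pe_p^\top$ and the only nonzero row of $C$ is $(e_0+ie_p)^\top$. In particular, Assumption 1 holds with $R=3$ for large $m$.

Let $u\in\mathbb R^2$ hold the entries of the first row of $U$ in these two coordinates, so $\|u\|\le r$. Up to $O(m^{-1/2})$, the loss is $\frac12\|u-(1,i)\|^2$ plus a nonnegative term that vanishes when the other entries of $U$ are zero. Let $\pi_i$ be the projection of $(1,i)$ onto the disc of radius $r$. The excess loss is at least $\frac12\|u-\pi_i\|^2-O(m^{-1/2})$. Hence the two excess losses sum to at least $\frac14\|\pi_0-\pi_1\|^2-O(m^{-1/2})$. Since $\pi_0\ne\pi_1$, Lemma 1 applies. ∎

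## B Proof of Theorem 2

Put $k=K+1$ and $f(x)=\min\{1,k/\|x\|_1\}\,xx^\top$. Suppose $x'$ adds one count to $x$, where $\|x\|_1=s\ge1$, and let $a\ge a'$ be their weights. Then $a'\le k/(s+1)$ and $a-a'\le k/(s(s+1))$, so
$$\|f(x')-f(x)\|_1\le a'(2s+1)+(a-a')s^2\le3k.$$
One event affects at most $p+1$ vectors $x_t$. The matrices in Step 2 are disjoint submatrices of $\frac1m\sum_tf(x_t)$, so their joint $\ell_1$ sensitivity is at most $3k(p+1)/m\le12Kp/m$. Laplace noise with scale equal to the sensitivity divided by $\epsilon$ gives $(\epsilon,0)$-privacy (Dwork et al., 2006). Step 4 is post-processing. ∎

## C Proofs of Theorems 3, 4 and 5

Let $\nu^2=\|\tilde G-G\|_F^2+\|\tilde C-C\|_F^2$. There are at most $6d^2p^2$ noisy entries, so $\mathbb E\nu^\alpha\lesssim\omega^\alpha$ for $0<\alpha\le2$. Let $U^\star$ minimize $\mathcal L$ over $\mathcal S$, and define
$$V=\hat U-U^\star,\quad Q=U^\star G-C,\quad\Gamma=QG,\quad q=\|Q\|_{\rm op},\quad\lambda=\|\Gamma\|_{\rm op}.$$
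Then $\Gamma=\nabla\mathcal L(U^\star)$ and $\|V\|_F\le2r$. The excess loss is
$$E=\langle\Gamma,V\rangle+\tfrac12\|VG\|_F^2,$$
and both terms are nonnegative.

**Lemma 2.** *We have $E\lesssim\nu q\|V\|_F+\nu^2$ and $q^3\lesssim K^2\lambda$.*

*Proof.* Let $\Xi=\tilde G-G$ and $\Psi=U^\star\Xi-(\tilde C-C)$, so that $\|\Psi\|_F\le(1+r)\nu$. We have $\hat U\tilde G-\tilde C=Q+V\tilde G+\Psi$. Optimality of $\hat U$ gives $\langle Q+V\tilde G+\Psi,V\tilde G\rangle\le0$, and hence
$$\langle\Gamma,V\rangle+\tfrac12\|V\tilde G\|_F^2\le|\langle Q,V\Xi\rangle|+\tfrac12\|\Psi\|_F^2.$$
The first claim follows from $|\langle Q,V\Xi\rangle|\le\nu q\|V\|_F$ and $\|VG\|_F^2\le2\|V\tilde G\|_F^2+8r^2\nu^2$.

The second claim uses the interpolation inequality familiar from inverse problems (Engl et al., 1996). Choose a unit vector $a$ with $\|a^\top Q\|=q$. Put $y=(U^\star Z-Y)^\top a/\sqrt m$ and $H=Z^\top Z/m$. Then $q^2=y^\top Hy$ and $y^\top H^3y=\|a^\top\Gamma\|^2\le\lambda^2$. Assumption 2 gives $\|y\|\le r(K+1)+K$. By Hölder's inequality in an eigenbasis of $H$,
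$$q^2\le(y^\top H^3y)^{1/3}\|y\|^{4/3}\lesssim\lambda^{2/3}K^{4/3}.\qquad∎$$

If $\lambda=0$, then $q=0$ and $E\lesssim\nu^2$, which suffices for all three theorems. Assume from now on that $\lambda>0$.

**Proof of Theorem 3.** Optimality gives $U^\star=-r\Gamma/\|\Gamma\|_F$. Since $\|V\|_F^2\le2(r^2-\langle U^\star,\hat U\rangle)$,
$$\|V\|_F^2\le\frac{2r\langle\Gamma,V\rangle}{\|\Gamma\|_F}\le\frac{2rE}{\lambda}.\tag{1}$$
Together with $\|V\|_F\le2r$ and $q^3\lesssim K^2\lambda$, this gives $(q\|V\|_F)^3\lesssim K^2E$. Lemma 2 now yields $E\lesssim\nu K^{2/3}E^{1/3}+\nu^2$. Hence $E\lesssim K\nu^{3/2}+\nu^2$, and we take expectations. ∎

**Proof of Theorem 4.** Let $W=-\Gamma/\lambda$ and $S=(I-W^\top W)^{1/2}$. If $U\in\mathcal B_*$ has singular value decomposition $\sum_is_ix_iy_i^\top$, then
$$\|US\|_F^2=\sum_is_i^2(1-\|Wy_i\|^2)\le2r\sum_is_i(1-x_i^\top Wy_i)\le2r(r-\langle W,U\rangle).$$
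Optimality gives $\langle W,U^\star\rangle=r$. Thus $U^\star S=0$, and $\|VS\|_F^2=\|\hat US\|_F^2\le2r\langle\Gamma,V\rangle/\lambda$. Moreover, $VW^\top=-VGQ^\top/\lambda$. Therefore
$$\|V\|_F^2=\|VS\|_F^2+\|VW^\top\|_F^2\le\frac{2rE}{\lambda}+\frac{2q^2E}{\lambda^2}.\tag{2}$$

If the first term on the right is the larger, the previous proof gives $E\lesssim K\nu^{3/2}+\nu^2$. This suffices because $K\nu^{3/2}\le(K\nu)^{4/3}+\nu^2$. Otherwise,
$$(q\|V\|_F)^4\lesssim q^6E/\lambda^2\lesssim K^4E.$$
Lemma 2 then gives $E\lesssim K\nu E^{1/4}+\nu^2$, so again $E\lesssim(K\nu)^{4/3}+\nu^2$. We take expectations. ∎

**Proof of Theorem 5.** Regress each row of $Y$ on a maximal linearly independent set of rows of $Z$, and set the other coefficients to zero. This gives $U_0$ with $U_0G=C$.

A full-rank least squares solution is a convex combination of the solutions of its nonsingular square subsystems (Ben-Tal and Teboulle, 1990). In Cramer's rule for such a subsystem, the denominator is a nonzero integer. The numerator is at most $(K+1)^D$ in absolute value, by Hadamard's inequality and $\|x_t\|\le K+1$. Thus $\|U_0\|_F\le\Lambda:=\sqrt{dD}\,(K+1)^D$.

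Since $QQ^\top=\Gamma(U^\star-U_0)^\top$, we have $q^2\lesssim\Lambda\lambda$. Either (1) or (2) now gives $q\|V\|_F\lesssim\Lambda\sqrt E$. By Lemma 2, $E\lesssim\Lambda^2\nu^2$. ∎

## D Proof of Theorem 6

We first show that nonnegative counts with an intercept can simulate signed data without one.

A *motif* is a map $\xi:\mathbb Z\to\mathbb Z^6$ supported on $\{0,\dots,2p\}$, with $\sum_t\|\xi_t\|_1\le K_0$. We call its six coordinates *channels*. Write $\zeta_t=(\xi_{t-1};\dots;\xi_{t-p})$. A list of motifs has moments
$$G^\circ=\frac1m\sum_\xi\sum_t\zeta_t\zeta_t^\top,\qquad C^\circ=\frac1m\sum_\xi\sum_t\xi_t\zeta_t^\top.$$
For a set $I$ of channels, let $\Pi_I$ project onto all their lags.

**Lemma 3 (Embedding).** *Given $r$ and $K_0\ge2$, there is $c_0>0$ with the following property. Let $d\ge12$ and $c_0m/p\ge1$. Take a list of at most $c_0m/p$ motifs and an integer $0\le h\le c_0m/p$. For every $I$ there is $X^I\in\mathcal X_{K_0}$ whose moments, in fixed orthonormal bases, are*
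$$G=G_e\oplus\Big(G^\circ+\frac{4h}m\Pi_I\Big),\qquad C=C_e\oplus C^\circ.$$
*The matrices $G_e,C_e$ do not depend on $I$ or on the signs in the motifs, and $C_e=U_eG_e$ for some $U_e$ with $\|U_e\|_*\le r/4$. Moreover, $\|X^I-X^{I'}\|_1\le24h$ for all $I,I'$.*

*Proof.* Let $\gamma\le1/80$ be a small constant. Put $c_0=\gamma^2/2$, $F=\lfloor\gamma m/p\rfloor$ and $\phi=F/m$. Both $h$ and the number of motifs are at most $\gamma F$.

Give channel $j$ two variates $j^+,j^-$. Any further variates stay empty and contribute only zero blocks, which we ignore. We write three kinds of items into the sequence:

- Each motif, with its positive part in the variates $j^+$ and its negative part in the variates $j^-$.
- The mirror image of each motif, with $+$ and $-$ exchanged.
- For each channel $j$, $F$ single bins with counts $(1,1)$ in $(j^+,j^-)$. If $j\in I$, we change $h$ of them to $(2,0)$ and another $h$ to $(0,2)$.

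Each item gets its own slot of $5p$ bins and begins at position $p+1$ of that slot. The slots occupy at most the first $40pF\le m/2$ bins. No window meets two items, and every window meeting an item is counted in $G$ and $C$. So $X^I\in\mathcal X_{K_0}$. Each channel in $I$ changes the counts by $4h$ in $\ell_1$ norm, which gives the distance bound.

Pass to the even and odd coordinates $(X^{j^+}\pm X^{j^-})/\sqrt2$, counting the intercept as even. Products of an even and an odd coordinate cancel between mirror images. The odd block is as stated. The even block depends neither on the signs nor on $I$.

It remains to bound $U_e=C_eG_e^{-1}$. Write an even feature vector as $(y,y_0)$, with $y\in\mathbb R^{6p}$ and $y_0$ the intercept coordinate. The empty windows and the single bins show that its quadratic form under $G_e$ is at least
$$\tfrac12y_0^2+\phi\sum_{k=1}^{6p}(\sqrt2y_k+y_0)^2\ \ge\ \phi\|y\|^2+(\tfrac12-6p\phi)y_0^2\ \ge\ \phi\|y\|^2+\tfrac14y_0^2.$$
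Only motifs contribute to the lag columns of $C_e$, so these columns have Frobenius norm at most $\gamma\phi K_0^2$. The intercept column has norm at most $\phi(2\gamma K_0+12)$. Since $\phi\le\gamma$,
$$\|U_e\|_F^2\le\phi^{-1}\operatorname{tr}(C_eG_e^{-1}C_e^\top)\le\gamma^2K_0^4+4\gamma(2\gamma K_0+12)^2.$$
As $U_e$ has rank at most six, a small $\gamma$ gives $\|U_e\|_*\le r/4$. ∎

Orthogonal changes of basis preserve the loss and both constraint sets, so we work in these bases. Set $b=\lceil18/r\rceil$ and $K_0=b+4$.

**Step 1: A motif with one small singular value.** Let $2\le\ell\le p$ be an integer, chosen in Step 4. The *base motif* has value $b$ in channel 1 at time $0$, and values $2$ and $1$ in channel 2 at times $\ell-1$ and $\ell$. Let $A\in\mathbb R^{2p\times(p+\ell)}$ have columns $\zeta_1,\dots,\zeta_{p+\ell}$, restricted to these two channels. Explicitly,
$$(Aw)_{1,j}=bw_j,\qquad(Aw)_{2,j}=2w_{j+\ell-1}+w_{j+\ell},\qquad1\le j\le p.$$
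Let $s$ be the smallest singular value of $A$, with unit right singular vector $w$. We claim that if $\sqrt p\,2^{-\ell}$ is sufficiently small, then
$$s\asymp2^{-\ell},\qquad\|w\|_1\le3,\qquad\text{all other singular values are at least }1.\tag{3}$$

Suppose $x_{p+\ell}=0$, and let $x'=(x_p,\dots,x_{p+\ell-1})$. The identities $2x_t=(Ax)_{2,t-\ell+1}-x_{t+1}$ give $2\|x'\|\le\|(Ax)_2\|+\|x'\|$. The earlier coordinates of $x$ have norm at most $\|(Ax)_1\|$. Hence
$$\|Ax\|\ge\|x\|\quad\text{whenever }x_{p+\ell}=0.\tag{4}$$
This proves the last part of (3).

Define $w^\circ_t=(-2)^{t-p-\ell}$ for $t\ge p$, and $w_t^\circ=0$ otherwise. Then $\|Aw^\circ\|\le(b+1)2^{-\ell}$ and $\|w^\circ\|\ge1$, so $s\le(b+1)2^{-\ell}$. Put $\alpha=w_{p+\ell}$. By (4),
$$\|w-\alpha w^\circ\|\le2(b+1)2^{-\ell}.$$
Since $\|w^\circ\|_1\le2$ and $\|w^\circ\|^2\le4/3$, it follows that $\|w\|_1\le3$ and $|\alpha|\ge1/2$. Finally, $|w_p|\le s$ and $|w_t|\le s+2|w_{t-1}|$ for $t>p$. Thus $|\alpha|\le2^{\ell+1}s$, which completes (3).

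**Step 2: A channel correlated with the small direction.** Let $N=\lfloor c_0m/(4p)\rfloor$ and $\mu=N/m\asymp1/p$. Let $k_t$ be $Nw_t/3$ rounded toward zero, so that $\sum_t|k_t|\le N$.

Take $N$ base motifs. For each $t$, give $|k_t|$ of them the value $\operatorname{sign}(k_t)$ in channel 3 at time $t$, using each motif at most once. Add $N$ further motifs, each consisting of a single $1$ in channel 3. Let $G_0,C_0$ be the moments of this three-channel list.

Consider a feature vector $(x;y)$, where $y$ corresponds to channel 3. Apply $(\beta+\beta')^2\ge\beta^2/3-\beta'^2/2$ to the windows of the first $N$ motifs. The last $N$ motifs contribute $\mu\|y\|^2$. Together,
$$(x;y)^\top G_0(x;y)\ge\frac\mu3\big(\|A^\top x\|^2+\|y\|^2\big).$$
When $y=0$, the left side equals $\mu\|A^\top x\|^2$. So $G_0$ has the same kernel as $AA^\top\oplus I$. Let $g$ be its smallest nonzero eigenvalue, with unit eigenvector $v$. By (3), its other nonzero eigenvalues are at least $\mu/3$.

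The unit vector $v^\circ=(Aw/s;0)$ is orthogonal to the kernel and has quadratic form $\mu s^2$. Hence $g\le\mu s^2$, and the component of $v^\circ$ orthogonal to $v$ has norm at most $\sqrt3s$.

The rows of $C_0$ are as follows.

- Row 1 is zero, because nothing precedes time $0$.
- Row 2 is $u^\top G_0$ for a vector $u$ with $\|u\|=\sqrt5/b\le r/8$. Indeed, every motif satisfies $b\,\xi_t^{(2)}=2\xi^{(1)}_{t-\ell+1}+\xi^{(1)}_{t-\ell}$.
- Row 3 is $(Ak/m;0)^\top$, which is within $O(\sqrt p/m)$ of $(\mu s/3)v^{\circ\top}$.

Suppose $\sqrt p/m$ is a sufficiently small multiple of $\mu s$. Choosing the sign of $v$, we can then write row 3 as $\tau v^\top+f^\top$, where
$$f\perp v,\qquad\tau\asymp\mu s,\qquad\|f\|\lesssim\mu s^2+\sqrt p/m.$$

**Step 3: Two competing copies.** Put one copy of the list on channels $1,2,3$ and another on channels $4,5,6$. Apply Lemma 3 with $h=\lceil1/\epsilon\rceil$, and put $\sigma=4h/m\asymp1/(\epsilon m)$. For $i=1,2$, let $X^i$ be the sequence for which $I$ consists of the channels of copy $i$, and let $\Pi_i$ be the corresponding projection. Then $\|X^1-X^2\|_1\le48/\epsilon$. The two sequences share the same $C$, and their Gram matrices are
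$$G^i=\bar G+\sigma\Pi_i,\qquad\bar G=G_e\oplus G_0\oplus G_0.$$

Let $e_j$ be the row coordinate of the third channel of copy $j$, and let $v_j$ be that copy's vector $v$. Then $G^iv_j=g_{ij}v_j$, where
$$\mathbf g_1=(g_{11},g_{12})=(g+\sigma,g),\qquad\mathbf g_2=(g_{21},g_{22})=(g,g+\sigma).$$

Let $P=\sum_je_je_j^\top$ and $P'=\sum_jv_jv_j^\top$. Let $U_0$ consist of the block $U_e$ and, in each copy, the row $u^\top(I-vv^\top)$ for its second channel. Then $\|U_0\|_*\le r/2$, $PU_0=0$ and $U_0P'=0$. Step 2 gives
$$C=U_0\bar G+\tau\sum_je_jv_j^\top+\Theta.$$
Here $\Theta$ collects the rows $f^\top$ and $g(u^\top v)v^\top$ of both copies. Using $1/m\le\sigma$, we have
$$P\Theta P'=0,\qquad(I-P)\Theta(I-P')=0,\qquad\|\Theta\|_F^2\lesssim\eta:=\mu^2s^4+p\sigma^2.$$

Fix $U\in\mathcal S$. Put $U'=(I-P)U(I-P')$ and $t_j=e_j^\top Uv_j$. Keeping only the corresponding orthogonal components of $UG^i-C$ gives
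$$\mathcal L(U;X^i)\ge\Phi_i(U')+\frac12\sum_j(g_{ij}t_j-\tau)^2,\qquad\Phi_i(V):=\tfrac12\|VG^i-U_0\bar G\|_F^2.\tag{5}$$
If $U=U'+\sum_jt_je_jv_j^\top$, the two sides of (5) differ by exactly $\frac12\|\Theta\|_F^2$. Note also that $\Phi_i(U_0)\lesssim\sigma^2$.

We treat the two constraint sets together.

- For $\mathcal B_F$, let $|\cdot|$ be the $\ell_2$ norm on $\mathbb R^2$, and let $T(V)=(r^2-\|V\|_F^2)^{1/2}$.
- For $\mathcal B_*$, let $|\cdot|$ be the $\ell_1$ norm, and let $T(V)=r-\|V\|_*$.

Write $|\cdot|^\circ$ for the dual norm. For $V\in\{U',U_0\}$, the matrix $V+\sum_jt'_je_jv_j^\top$ lies in $\mathcal S$ exactly when $|t'|\le T(V)$. The matrix $U'+\sum_jt_je_jv_j^\top$ does lie in $\mathcal S$, because it is the average of $U$ over simultaneous sign changes of the pairs $(e_j,v_j)$. Hence $|t|\le T(U')$.

Let $V$ be whichever of $U'$ and $U_0$ has the larger value of $T(\cdot)$, and call this value $T$. Then
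$$T\ge\max\{|t|,r/2\},\qquad\Phi_i(V)\le\Phi_i(U')+O(\sigma^2).$$
On $X^i$, compare $U$ with $V+\sum_jt'_je_jv_j^\top$, where $|t'|=T$ and $\langle\mathbf g_i,t'\rangle=T|\mathbf g_i|^\circ$. Expanding the squares in (5) and using $(g+\sigma)^2\lesssim\eta$, we get
$$\mathcal E(U;X^i)\ge\tau\big(T|\mathbf g_i|^\circ-\langle\mathbf g_i,t\rangle\big)-O(\eta).$$
Summing over $i$ gives
$$\mathcal E(U;X^1)+\mathcal E(U;X^2)\ge\frac{\tau r}2\big(|\mathbf g_1|^\circ+|\mathbf g_2|^\circ-|\mathbf g_1+\mathbf g_2|^\circ\big)-O(\eta).\tag{6}$$

For $\mathcal B_*$, the dual norm is $\ell_\infty$ and the bracket equals $\sigma$. For $\mathcal B_F$, the parallelogram law gives $4\|\mathbf g_1\|^2-\|\mathbf g_1+\mathbf g_2\|^2=2\sigma^2$, so the bracket is at least $\sigma^2/(3(g+\sigma))$.

**Step 4: Choice of $\ell$.** Since $p\le c(\epsilon m)^{1/3}$, we can make $p^3\sigma$ as small as needed by decreasing $c$.

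For $\mathcal B_F$, let $\ell$ be the least integer with $2^{-\ell}\le(p\sigma)^{1/2}$. Then $g\lesssim\sigma$, $\tau\asymp(\sigma/p)^{1/2}$ and $\eta\lesssim p\sigma^2$. The main term of (6) is $\gtrsim p^{-1/2}\sigma^{3/2}$. The error term is smaller by a factor $O((p^3\sigma)^{1/2})$.

For $\mathcal B_*$, let $\ell$ be the least integer with $2^{-\ell}\le a(p\sigma)^{1/3}$, where $a>0$ is a constant. The main term of (6) is $\gtrsim a\,p^{-2/3}\sigma^{4/3}$, while
$$\eta\lesssim\big(a^4+(p^3\sigma)^{2/3}\big)\,p^{-2/3}\sigma^{4/3}.$$
Choosing first $a$ and then $c$ small makes (6) $\gtrsim p^{-2/3}\sigma^{4/3}$.

It remains to check the side conditions. In both cases, for small $c$,
$$\tfrac12(p\sigma)^{1/2}\le2^{-\ell}\le(p\sigma)^{1/3}.$$
The upper bound gives $\sqrt p\,2^{-\ell}\le(p^3\sigma)^{1/3}$ and $\ell\ge2$. The lower bound gives $2^{-\ell}\ge(\epsilon m)^{-1/2}$, so $\ell\le p$. It also gives $\sqrt p/(m\mu s)\lesssim(p^3\sigma)^{1/2}$. The size conditions of Lemma 3 hold because $p/(\epsilon m)\le c^3$. Lemma 1 completes the proof. ∎

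## E Proof of Theorem 8

Let $N=\lfloor\frac12\sqrt{m/\epsilon}\rfloor$ and $g=N/m$. For each sign, take $N$ copies of the motif with value $1$ in channel 1 at time $0$ and value $\pm1$ in channel 2 at time $p$. For small $c$, Lemma 3 applies with $K_0=2$ and $h=0$, and gives sequences $X^\pm$.

The two entries of a motif never lie in the same $\zeta_t$, so the sequences share the same $G$. Let $e$ be the row coordinate of channel 2, and let $v$ be the coordinate of channel 1 at lag $p$. Then $Gv=gv$ and $C^\pm=C_e\oplus(\pm g\,ev^\top)$.

At every $U$, the gradients $(UG-C^\pm)G$ differ by $2g^2$ in Frobenius norm. By the chain rule, the Kullback–Leibler divergence between the two transcripts is at most $2g^4(\epsilon m)^2\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

The $(e,v)$ entry of the residual shows that $\mathcal L(U;X^+)+\mathcal L(U;X^-)\ge g^2$ for every $U$. With $t=\min\{1,r/2\}$, the feasible point $U_e\oplus(\pm t\,ev^\top)$ has loss $\frac12g^2(1-t)^2$ on $X^\pm$. So the two excess losses always sum to at least $tg^2$. Integrating against the common part of the two output laws, we find that the expected excess losses sum to at least $\frac34tg^2\gtrsim1/(\epsilon m)$. ∎
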